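\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
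\newcommand{\fr}{\mathfrak{r}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rd}{rd}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title[DNN approximation of arbitrarily long compositions]{Deep neural network approximation of arbitrarily long compositions with optimal exponents in the dimension and the accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study ReLU network approximations of functions of $d$ variables which are compositions, of arbitrary length, of parallelized maxima, products, and Lipschitz functions of at most $c$ variables. Let $R$ be the side length of the input cube, $\Lambda$ the product of the $\ell_p$-Lipschitz constants, $\varepsilon$ the accuracy, and $M=d^{1/p}\Lambda R/\varepsilon$. We show that, up to logarithmic factors, $d^{3/2}M^{c/2}+d^3$ parameters are sufficient and $d^{3/2}M^{c/2}$ parameters are necessary. For $c\ge2$ and networks of polylogarithmic depth, the optimal number of nonzero parameters is $dM^c$ up to logarithmic factors. This extends a theorem of Riekert and identifies the best exponents in it. The main tool is an estimate showing that interpolation errors do not accumulate along such compositions.
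\end{abstract}

\maketitle

\section{Introduction}

A general Lipschitz function of $d$ variables cannot be approximated by deep neural networks (DNNs) unless the number of parameters is exponential in $d$. A well-known way around this curse of dimensionality is to assume that the target is a composition of simple functions. Riekert \cite[Theorem 1.1]{Riekert} proved a result of this kind in which the length of the composition may grow with the dimension. He composes polynomially many parallelizations of maxima, of products on small hypercubes, and of $\ell_1$-nonexpansive functions of at most $c$ variables, and shows that $Kd^K\varepsilon^{-2c}$ parameters suffice for accuracy $\varepsilon$, where $K$ is an unspecified constant.

The purpose of this article is to find out what such compositions really cost. We remove the restrictions on the length and on the intermediate domains, admit all $\ell_p$-norms and all Lipschitz constants, and prove upper and lower bounds with the same exponents. In a wide range of parameters, and up to logarithmic factors, the worst composition turns out to be no more expensive than the worst \emph{single} parallelized function with the same Lipschitz bound.

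\subsection{Literature overview}

For one Lipschitz function of $c$ variables the optimal number of parameters is of order $\varepsilon^{-c/2}$. This is due to Yarotsky \cite{Yarotsky2018} and relies on the bit extraction technique of Bartlett et al.~\cite{BMM}. For versions with prescribed width and depth we refer to Shen et al.~\cite{SYZ} and Nagler \cite{Nagler}.

Compositions along trees and directed graphs are treated, e.g., in \cite{BNS,Dahmen,KangGong,MhaskarPoggio}. Bounds which are polynomial in the dimension were obtained by Cheridito et al.~\cite{CJR}, Beneventano et al.~\cite{BCGJK}, and Riekert \cite{Riekert}, whose article is the closest to ours. Bit extraction rates for composition models were proved by Kohler \& Langer \cite{KohlerLanger}, Nagler \& Langer \cite{NaglerLanger}, and Yang \& Fan \cite{YangFan}. For a fixed composition the exponent $c/2$ is therefore known. What is new here is the dependence on the dimension and on the length.

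The customary way to treat a composition of length $k$ is a telescoping estimate; see, e.g., \cite[Section 2.1.2]{Dahmen} and \cite[Lemma 4.3]{NaglerLanger}. Even for nonexpansive factors it requires accuracy $\varepsilon/k$ in each of them. It is known that unbiased rounding can do better, since in Euclidean norms it replaces a sum of errors by a sum of variances; see, e.g., \cite[Proposition 5.10]{SSM}. Our key estimate, Proposition~\ref{prop:propagation}, shows that for scalar functions composed along a forest there is no accumulation at all.

Several other ingredients are borrowed. Heavy paths are due to Sleator \& Tarjan \cite{SleatorTarjan}, and the parallel evaluation of formulas goes back to Brent \cite{Brent} and Miller \& Reif \cite{MillerReif}. Storing only a residue, and recovering the value from a rough estimate, is a standard device in coding with side information; cf.~\cite{WynerZiv}. Our lower bounds count sign patterns as in \cite{BHLM,GoldbergJerrum,Siegel,Yarotsky2017} and use the Borsuk--Ulam theorem as in \cite{DHM}.

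\subsection{Notation}

We mostly follow the notation of \cite{Riekert}. Let $\fr(t)=\max\{t,0\}$, applied componentwise to vectors. A DNN $\Phi$ is a finite sequence of affine maps $A_i\colon\R^{\ell_{i-1}}\to\R^{\ell_i}$, $i\in[L]=\{1,\dots,L\}$. Its realization is
\[
\cR(\Phi)=A_L\circ\fr\circ A_{L-1}\circ\dots\circ\fr\circ A_1,
\]
its depth is $\cL(\Phi)=L$, its width is $\max_i\ell_i$, and its number of parameters is
\[
\cP(\Phi)=\textstyle\sum_{i=1}^L\ell_i(\ell_{i-1}+1).
\]
This count includes vanishing weights and biases. The number of nonzero ones is denoted by $\cP_0(\Phi)$. For $p\in[1,\infty]$ we say that $\Phi$ \emph{$\varepsilon$-approximates $F\colon Q\to\R^n$ in $\ell_p$} if $\norm{\cR(\Phi)(x)-F(x)}_p\le\varepsilon$ for all $x\in Q$. We put $1/\infty=0$.

A hypercube is a set $[a,b]^r$ with $a<b$. Let $c\in\N$. We call a function $g$ on $[a,b]^r$ \emph{$c$-parallel} if its variables split into consecutive blocks $x^{(1)},\dots,x^{(n)}$ such that
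\[
g(x)=\bigl(f_1(x^{(1)}),\dots,f_n(x^{(n)})\bigr),
\]
where each $f_j$ is a real function of at most $c$ variables, the maximum of its arguments, or the product of its arguments. We call $g$ \emph{cumulative} if it is a restriction of one of the functions
\[
\fm_r(x)=\bigl(\max\{x_1,\dots,x_j\}\bigr)_{j\in[r]},\qquad \fp_r(x)=(x_1\cdots x_j)_{j\in[r]}.
\]

For $d\in\N$, $\nu\in\N_0$, and $R,\Lambda>0$ let $\cF^\nu_{c,p}(d,R,\Lambda)$ be the set of all compositions $F=g_k\circ\dots\circ g_1$, with \emph{arbitrary} $k\in\N$, which have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each $g_i$ is defined on a hypercube $Q_i$, we have $g_i(Q_i)\subseteq Q_{i+1}$ for $i<k$, and $Q_1\subseteq\R^d$ has side length at most $R$.
\item Each $g_i$ is $c$-parallel, except for at most $\nu$ of them, which are cumulative.
\item Each $g_i$ is $L_i$-Lipschitz on $Q_i$ with respect to $\norm{\cdot}_p$, where $L_i>0$ and $\prod_{i=1}^kL_i\le\Lambda$.
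\end{enumerate}
Throughout this article the constants implied by $\cO(\cdot)$ and $\gtrsim$ depend only on $c$.

\subsection{Main results}

Our first result bounds the number of parameters. Neither the length $k$ nor the size of $Q_2,\dots,Q_k$ appears in it.

\begin{theorem}\label{theo:upper}
For every $c\in\N$ there exists $K\in\N$ with the following property. Let $p\in[1,\infty]$, $d\in\N$, $\nu\in\N_0$, $R,\Lambda>0$, $\varepsilon\in(0,\Lambda R]$, and put
\begin{equation}\label{eq:M}
M=d^{1/p}\Lambda R\,\varepsilon^{-1}.
\end{equation}
Then every $F\in\cF^\nu_{c,p}(d,R,\Lambda)$ is $\varepsilon$-approximated in $\ell_p$ by a DNN $\Phi$ with
\begin{equation}\label{eq:upper}
\cP(\Phi)\le K(\nu+1)^{c+1}\Bigl(d^{3/2}M^{c/2}\sqrt{\ln(2d)}+d^3\ln^2(2dM)\Bigr).
\end{equation}
\end{theorem}

The second result shows that long compositions do not require correspondingly deep networks.

\begin{theorem}\label{theo:depth}
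For every integer $c\ge2$ there exists $K\in\N$ such that for all $p,d,R,\Lambda,\varepsilon,M$ as in Theorem~\ref{theo:upper}, every $F\in\cF^0_{c,p}(d,R,\Lambda)$ is $\varepsilon$-approximated in $\ell_p$ by a DNN $\Phi$ with
\[
\cL(\Phi)\le K\ln^3(2dM)\qquad\text{and}\qquad\cP_0(\Phi)\le KdM^c\ln^{2c+3}(2dM).
\]
\end{theorem}

The corresponding lower bounds already hold for compositions of length one.

\begin{theorem}\label{theo:lower}
For every $c\in\N$ there exists $K\in\N$ with the following property. Let $p\in[1,\infty]$, $d\ge c$, $R,\Lambda>0$, $\varepsilon\in(0,\Lambda R/64]$, and let $M$ be given by \eqref{eq:M}. Then there are functions $F_1,F_2$ on $[0,R]^d$, both parallelizations of functions of at most $c$ variables which are $\Lambda$-Lipschitz with respect to $\norm{\cdot}_p$, such that all DNNs $\Phi_i$ which $\varepsilon$-approximate $F_i$ in $\ell_p$ satisfy
\begin{equation}\label{eq:lower}
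\cP(\Phi_1)\ge\frac{d^{3/2}M^{c/2}}{K\sqrt{\min\{d,\ln(2dM)\}}}
\qquad\text{and}\qquad
\cL(\Phi_2)\,\cP_0(\Phi_2)\ge\frac{dM^c}{K\ln(2dM)}.
\end{equation}
\end{theorem}

For fixed $\nu$, Theorem~\ref{theo:upper} is thus optimal up to logarithmic factors if $M^c\ge d^3$, and for fixed $d$ it has the exact order as $\varepsilon\to0$. Among DNNs of polylogarithmic depth, Theorem~\ref{theo:depth} is optimal up to logarithmic factors in the whole range of Theorem~\ref{theo:lower}. For $p=\infty$ the exponents of $d$ do not depend on $c$.

Let us compare this with \cite[Theorem 1.1]{Riekert}. There $d$ is a size parameter, and $F_d$ is a composition of at most $cd^c$ functions on hypercubes $Q_i\subseteq[-cd^c,cd^c]^{\fd_i}$ with $\fd_i\le cd^c$. Each of them is a parallelization of $\ell_1$-nonexpansive functions of at most $c$ variables, of maxima, or of products, with $Q_i\subseteq[-\frac18,\frac18]^{\fd_i}$ in the last case. Maxima are $\ell_1$-nonexpansive, and so are products on all of $[-1,1]^r$. Hence $F_d\in\cF^0_{c,1}(\fd_1,2cd^c,1)$, and the following corollary applies.

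\begin{cor}\label{cor:exponents}
For every integer $c\ge2$ there exists $K\in\N$ such that for all $d\in\N$, $\fd\in[cd^c]$, $\varepsilon\in(0,1]$, every $F\in\cF^0_{c,1}(\fd,2cd^c,1)$ is $\varepsilon$-approximated in $\ell_1$ by a DNN $\Phi$ with
\[
\cP(\Phi)\le Kd^{\,c^2+3c/2}\sqrt{\ln(2d)}\;\varepsilon^{-c/2}.
\]
Conversely, if \cite[Theorem 1.1]{Riekert} holds for this $c$ with $Kd^\alpha\varepsilon^{-\beta}$ in place of $Kd^K\varepsilon^{-2c}$, then $\alpha\ge c^2+3c/2$ and $\beta\ge c/2$.
\end{cor}

In \cite[Theorem 1.2]{Riekert} the number $\nu$ is bounded and $\Lambda$ is polynomial in $d$. So for every $c\in\N$, Theorem~\ref{theo:upper} implies both main results of \cite{Riekert} with $\varepsilon^{-c/2}$ in place of $\varepsilon^{-2c}$. We give two examples.

\begin{example}
Let $f_2,\dots,f_d\colon[0,1]^2\to[0,1]$ be arbitrary $\ell_\infty$-nonexpansive functions, and define $F(x)=y_d$ by
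\[
y_1=x_1,\qquad y_j=f_j(y_{j-1},x_j).
\]
Then $F\in\cF^0_{2,\infty}(d,1,1)$ and $M=\varepsilon^{-1}$. The telescoping estimate asks for accuracy $\varepsilon/d$ in each $f_j$, which means about $d^3\varepsilon^{-2}$ function values in total. Theorem~\ref{theo:depth} needs only $d\varepsilon^{-2}$ nonzero parameters, up to logarithmic factors. Likewise, telescoping combined with the networks of \cite{SYZ,Nagler} at width of order $d$ gives about $d^3\varepsilon^{-1}$ parameters, whereas the leading term in \eqref{eq:upper} is $d^{3/2}\sqrt{\ln(2d)}\,\varepsilon^{-1}$.
\end{example}

\begin{example}
For $1$-Lipschitz functions $\varphi_j\colon[-1,1]\to[-1,1]$ the function
\[
[-1,1]^d\ni x\mapsto\varphi_1\bigl(x_1\,\varphi_2(x_2\cdots\varphi_d(x_d))\bigr)
\]
belongs to $\cF^0_{1,1}(d,2,1)$. For $\varepsilon\le1$ it can therefore be approximated with
$\cO\bigl(d^2\sqrt{\ln(2d)}\,\varepsilon^{-1/2}+d^3\ln^2(2d/\varepsilon)\bigr)$ parameters.
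\end{example}

\begin{remark}
We do not know whether the second term in \eqref{eq:upper} is necessary. The functions in Theorem~\ref{theo:lower} are vector-valued, as is allowed in \cite{Riekert}, and we do not claim that the powers of $d$ are optimal for scalar targets. The DNNs in Theorem~\ref{theo:upper} use bit extraction. Their weights are large and depend discontinuously on $F$, and we do not bound the Lipschitz constants of their realizations.
\end{remark}

In Section~\ref{sec:forests} we prove abstract approximation results for forests of $\ell_\infty$-nonexpansive functions. In Section~\ref{sec:classes} we reduce the classes $\cF^\nu_{c,p}$ to such forests, establish the lower bounds, and deduce the results stated above.

\section{DNN approximation of nonexpansive forests}\label{sec:forests}

We fix $c\in\N$. The goals of this section are Propositions~\ref{prop:abstract1} and~\ref{prop:abstract2}, which are the normalized versions of Theorems~\ref{theo:upper} and~\ref{theo:depth}. Here \emph{nonexpansive} means $1$-Lipschitz with respect to $\norm{\cdot}_\infty$.

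\subsection{Nonexpansive forests}

We call a nonexpansive function $f\colon[0,1]^2\to[0,1]$ \emph{elementary} if $f(z)=B(t_1(z_1),t_2(z_2))$, where each $t_j\colon[0,1]\to[0,1]$ is a minimum of two affine functions, and $B\colon[0,1]^2\to[0,1]$ is either a maximum of two affine functions or affine in each variable separately. Rescaled maxima and products of two numbers will be of this form.

\begin{definition}[Nonexpansive forests]
A \emph{nonexpansive forest} with $d$ leaves is a finite rooted forest whose leaves are the elements of $[d]$ and whose other vertices, the \emph{gates}, are labeled as follows. A gate $v$ with children $u_1,\dots,u_r$ carries a nonexpansive function $f_v\colon[0,1]^r\to[0,1]$, where $r\le c$ or $f_v$ is elementary. We call $v$ \emph{tabulated} if $r\le c$ and \emph{unary} if $r=1$. We require that no unary gate has a unary gate as its child.

For $x\in[0,1]^d$ put $G_v(x)=x_v$ for leaves and $G_v(x)=f_v(G_{u_1}(x),\dots,G_{u_r}(x))$ for gates. The \emph{map of the forest} is the vector of the functions $G_v$ at the roots, in some fixed order.
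\end{definition}

If $c\ge2$ then all gates are tabulated. Let $n_v$ be the number of leaves in the subtree of $v$. We order the children of every gate so that $n_{u_1}\ge n_{u_2}\ge\cdots$, and call $u_1$ \emph{heavy} and the other children \emph{light}. Put $\lambda_v=n_{u_2}$ if $r\ge2$, put $\lambda_v=1$ if $r=1$, and let
\[
s_v=\bigl\lceil\lambda_v^{1/(2c)}\bigr\rceil .
\]
The grid at $v$ will be refined by the factor $s_v$. By the next lemma this costs only a constant factor in total.

\begin{lemma}\label{lem:count}
A nonexpansive forest with $d$ leaves has at most $3d$ gates, and the sum of $s_v^c$ over all gates is at most $7\cdot2^cd$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fewer than $d$ gates have two or more children. Every unary gate is the parent of such a gate or of a leaf, so there are fewer than $2d$ unary gates.

For $t\ge1$ the vertices with $n_v\ge t$ form a subforest. Its leaves have disjoint subtrees in the original forest, so there are at most $d/t$ of them. A non-unary gate with $\lambda_v\ge t$ has at least two children in this subforest. Hence there are at most $d/t$ such gates, and
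\[
\sum_v\lambda_v^{1/2}\le2d+\sum_{j\ge0}2^{(j+1)/2}\,2^{-j}d\le7d .
\]
Finally, $s_v^c\le2^c\lambda_v^{1/2}$.
\end{proof}

\subsection{Propagation of interpolation errors}

Let $h(t)=\fr(1-\abs t)$. For $n\in\N$ the piecewise multilinear interpolant of $f\colon[0,1]^r\to\R$ is
\begin{equation}\label{eq:interpolant}
\cI_nf(y)=\sum_{j\in\{0,\dots,n\}^r}f(j/n)\prod_{i=1}^rh(ny_i-j_i)=\E f(Z).
\end{equation}
Here the $Z_i$ are independent and $Z_i=j_i/n$ with probability $h(ny_i-j_i)$, so that $\E Z_i=y_i$ and $\abs{Z_i-y_i}\le1/n$. The following inequality says that such a rounding does not enlarge an error which is already large compared to the mesh size.

\begin{lemma}\label{lem:rounding}
Let $Z$ be a real random variable with $\E Z=y$ and $\abs{Z-y}\le\delta$. Then for all $z\in\R$ and $E\ge0$ we have
\[
\E\max\{\abs{Z-z},E+\delta\}\le\max\{\abs{y-z},E+2\delta\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
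By symmetry assume $y\ge z$. Let $H$ be the right-hand side and let $\xi=Z-y$. Then
\[
Z-z\le H+\xi\qquad\text{and}\qquad z-Z\le\delta\le E+\delta\le H-\delta\le H+\xi .
\]
So the maximum on the left is at most $H+\xi$, and $\E\xi=0$.
\end{proof}

For $m\in\N$ put $f_v^m=\cI_{ms_v}f_v$ if the gate $v$ is tabulated, and $f_v^m=f_v$ otherwise. Each $f_v^m$ may differ from $f_v$ by an amount of order $1/m$, and a path may contain a number of gates of order $d$. Nevertheless the total error is of order $1/m$.

\begin{prop}\label{prop:propagation}
There exists $C\in\N$, depending only on $c$, with the following property. Let $v$ be a vertex of a nonexpansive forest with $d$ leaves, let $m\in\N$, and let $x\in[0,1]^d$. For every $u$ in the subtree of $v$ let $y_u\in[0,1]$. Assume that $y_u=x_u$ if $u$ is a leaf, and that
\begin{equation}\label{eq:local}
\abs{y_u-f_u^m(y_{u_1},\dots,y_{u_r})}\le\frac1{dm}
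\end{equation}
if $u$ is a gate with children $u_1,\dots,u_r$. Then $\abs{y_v-G_v(x)}\le C/m$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:propagation}]
Let $\alpha=1/(2c)$, $A=2/(1-2^{-\alpha})$, and $\varphi(n)=2+A(1-n^{-\alpha})$. The function $\varphi$ is increasing on $[1,\infty)$ with values in $[2,A+2]$. A light child $u_j$ of $u$ satisfies $n_{u_j}\le\lambda_u\le n_u/2$, and therefore
\begin{equation}\label{eq:potential}
\varphi(n_u)-\varphi(n_{u_j})\ge\varphi(2\lambda_u)-\varphi(\lambda_u)=2\lambda_u^{-\alpha}\ge2/s_u .
\end{equation}
Let $e_u=\abs{y_u-G_u(x)}$ and let $H_u$ be the height of the subtree of $u$. We show by induction that
\begin{equation}\label{eq:induction}
e_u\le\frac{\varphi(n_u)}m+\frac{H_u}{dm}.
\end{equation}
This is clear for leaves. For a gate $u$ write $y=(y_{u_j})_j$, $z=(G_{u_j}(x))_j$, and $\delta=1/(ms_u)$. Let $E$ be the largest error at a light child, with $E=0$ if there is none. If $u$ is tabulated, the random vector in \eqref{eq:interpolant} satisfies $\norm{Z-z}_\infty\le\max\{\abs{Z_1-z_1},E+\delta\}$. Lemma~\ref{lem:rounding} then gives
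\[
\abs{f_u^m(y)-f_u(z)}\le\max\{e_{u_1},E+2\delta\}.
\]
If $u$ is not tabulated, the same bound holds because $f_u^m=f_u$ is nonexpansive. By the induction hypothesis, \eqref{eq:potential}, and $\varphi\ge2$, the right-hand side is at most $\varphi(n_u)/m+(H_u-1)/(dm)$. Adding \eqref{eq:local} proves \eqref{eq:induction}. Since $H_v\le3d$, we can take $C=\lceil A\rceil+5$.
\end{proof}

\subsection{DNN representations of arithmetic operations and tables}

We will describe DNNs as sequences of operations on stored real numbers. Affine maps, maxima and minima of two numbers, absolute values, and clipping to an interval are realized exactly. Since $t=\fr(t)-\fr(-t)$, storing a number costs two neurons per layer. Depths add when operations are performed one after another, and widths add, up to a constant factor, when they are performed in parallel. A DNN of width $W$ and depth $L$ has at most $2W^2L$ parameters.

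The function
\[
\rd(t)=t+\tfrac14-\dist(t+\tfrac14,\Z)
\]
satisfies $\rd(t)=n$ whenever $n\in\Z$ and $\abs{t-n}\le\frac14$. The next lemma is standard. Its second part is the construction of Yarotsky \cite{Yarotsky2017}.

\begin{lemma}\label{lem:basic}
DNNs of width $\cO(1)$ can perform the following tasks.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $J\ge2$, compute $\dist(\cdot,\Z)$ and $\rd$ exactly on $[-J,J]$, with depth $\cO(\ln J)$.
\item For $\eta\in(0,1]$, compute a product of at most $c+1$ numbers in $[0,1]$, or an elementary function, with error at most $\eta$, values in $[0,1]$, and depth $\cO(\ln(2/\eta))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For $i\in\N_0$ the map $t\mapsto\min\{t,2^i-t\}$ sends $[0,2^i]$ to $[0,2^{i-1}]$ and preserves the distance to $\Z$. Starting from $\abs t$ and applying these maps for $i=\lceil\log_2(J+1)\rceil,\dots,0$ gives (i).

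With $\tau(t)=\min\{2t,2-2t\}$ we have $t^2=t-\sum_{j\ge1}4^{-j}\tau^{\circ j}(t)$ on $[0,1]$. The $n$-th partial sum needs constant width and depth $\cO(n)$. The identity $xy=2(\frac{x+y}2)^2-\frac12(x^2+y^2)$, followed by clipping, handles two factors, and iteration handles $c+1$ factors. If $B\colon[0,1]^2\to[0,1]$ is affine in each variable, then it is an affine function plus $\kappa t_1t_2$ with $\abs\kappa\le2$. This gives (ii).
\end{proof}

Next we read one entry from each of $q$ tables. The tables take turns in using the full weight matrices to select a long binary word. Afterwards bit extraction \cite{BMM} is applied to all $q$ words at the same time.

\begin{lemma}\label{lem:tables}
Let $q,T,b\in\N$ and $\tau_1,\dots,\tau_q\colon\{0,\dots,T-1\}\to\{0,\dots,2^b-1\}$. Then there is a DNN with $q$ inputs and $q$ outputs, width $\cO(q)$, and depth
\[
\cO\bigl(\sqrt{Tb/q}+q+b+\ln T\bigr),
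\]
whose $i$-th output depends only on the $i$-th input $j$ and equals $\tau_i(j)$ for $j\in\{0,\dots,T-1\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
For integers $t,n$ we compute indicators by $\one{t=n}=h(t-n)$ and $\one{t\ge n}=\fr(t-n+1)-\fr(t-n)$. Put
\[
g=\bigl\lceil\sqrt{T/(qb)}\bigr\rceil,\qquad S=\bigl\lceil T/(gq^2)\bigr\rceil,\qquad\Omega=2^{bg}.
\]
Extend the tables by zero, and for $0\le\sigma<S$ and $0\le\mu,\kappa<q$ define the words
\[
\omega(i,\sigma,\mu,\kappa)=\sum_{\iota=0}^{g-1}2^{b\iota}\,\tau_i\bigl(((\sigma q+\mu)q+\kappa)g+\iota\bigr)\in\{0,\dots,\Omega-1\}.
\]

First we write the $i$-th input as $((\sigma_iq+\mu_i)q+\kappa_i)g+\iota_i$, with digits in the ranges above. Three binary long divisions do this with constant width and depth $\cO(\ln(2T))$, and we run them for all $i$ in parallel.

Then we go through the pairs $(i,\sigma)$ one after another. For each pair we add
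\[
\sum_{\mu=0}^{q-1}\fr\Bigl(\sum_{\kappa=0}^{q-1}\omega(i,\sigma,\mu,\kappa)\one{\kappa_i=\kappa}-\Omega\bigl(2-\one{\mu_i=\mu}-\one{\sigma_i=\sigma}\bigr)\Bigr)
\]
to a stored number $\omega_i$, which is initially zero. One such step has width $\cO(q)$ and depth $\cO(1)$. There are $qS\le q+\sqrt{Tb/q}$ steps, after which $\omega_i=\omega(i,\sigma_i,\mu_i,\kappa_i)$.

Finally, for all $i$ in parallel and for $t=bg-1,\dots,0$ in turn, we compute $\beta=\one{\omega_i\ge2^t}$, subtract $2^t\beta$ from $\omega_i$, and add
\[
2^{t\bmod b}\,\fr\bigl(\beta+\one{\iota_i=\lfloor t/b\rfloor}-1\bigr)
\]
to the $i$-th output. This takes $bg\le b+\sqrt{Tb/q}$ steps of constant depth and yields the required entry. No operation combines quantities which belong to different $i$.
\end{proof}

\subsection{Abstract approximation results}

Lemma~\ref{lem:tables} needs all addresses at once, whereas the arguments of a gate are known only after its children have been evaluated. We resolve this by successive refinement. By Proposition~\ref{prop:propagation}, an evaluation on a coarser grid locates the arguments of $v$ up to $\cO(s_v)$ cells in each direction. So only $\cO(d)$ table entries can matter, and they can be fetched in advance.

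\begin{lemma}\label{lem:refine}
Consider a nonexpansive forest with $d$ leaves and vertex set $V$, let $C$ be as in Proposition~\ref{prop:propagation}, and let $m\in\N$. Then there is a DNN of width $\cO(d)$ and depth
\[
\cO\bigl(\sqrt{m^c\ln(2d)/d}+d\ln(2dm)\bigr)
\]
which maps every $(x,\hat y)\in[0,1]^d\times[0,1]^V$ with $\max_v\abs{\hat y_v-G_v(x)}\le2C/m$ to a pair $(x,y)\in[0,1]^d\times[0,1]^V$ with $\max_v\abs{y_v-G_v(x)}\le C/m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
\emph{Step 1: the tables.} Let $\Delta=2dm$, and let $D=2^b$ be the least power of two with $D\ge36Cd$. For a tabulated gate $v$ with children $u_1,\dots,u_r$ put
\[
\Gamma_v=\{0,\dots,ms_v\}^r,\qquad\pi_v=16Cs_v,\qquad a_v(j)=\bigl\lfloor\Delta f_v\bigl(j/(ms_v)\bigr)\bigr\rfloor\quad(j\in\Gamma_v),
\]
and put $a_v(j)=0$ for $j\notin\Gamma_v$. For every $\rho\in\{0,\dots,\pi_v-1\}^r$ we form the table
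\[
\{0,\dots,m\}^r\ni t\mapsto a_v(\rho+\pi_vt)\bmod D ,
\]
in which $t$ has the address $\sum_it_i(m+1)^{i-1}$. By Lemma~\ref{lem:count} there are $\cO(d)$ pairs $(v,\rho)$. After padding with zero entries and zero tables, Lemma~\ref{lem:tables} applies with $d\le q=\cO(d)$, $T=(m+1)^c$, and $b=\cO(\ln(2d))$.

\emph{Step 2: fetching the entries.} For all $(v,\rho)$ in parallel we compute
\[
t_i=\rd\bigl((ms_v\hat y_{u_i}-\rho_i)/\pi_v\bigr),\qquad i\in[r].
\]
We pass the resulting addresses to the DNN of Lemma~\ref{lem:tables} and clip its outputs to $[0,D]$, which gives numbers $\alpha_{v,\rho}$. Then we compute
\[
\Delta^{-1}\Bigl(\alpha_{v,\rho}+D\rd\bigl((\Delta\hat y_v-\alpha_{v,\rho})/D\bigr)\Bigr),
\]
clip the result to $[0,1]$, and store it as $\tilde a_{v,\rho}$. All arguments of $\rd$ lie in $[-1,m]$. By Lemmas~\ref{lem:basic} and~\ref{lem:tables} this step respects the asserted bounds on width and depth.

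We claim that for $j\in\Gamma_v$ and $\rho=j\bmod\pi_v$, taken componentwise,
\begin{equation}\label{eq:fetch}
\max_{i\in[r]}\abs[\Big]{\frac{j_i}{ms_v}-G_{u_i}(x)}\le\frac{2C}m
\quad\Longrightarrow\quad
\tilde a_{v,\rho}=\frac{a_v(j)}\Delta .
\end{equation}
Indeed, the premise gives $\abs{ms_v\hat y_{u_i}-j_i}\le4Cs_v=\pi_v/4$. Hence $t=(j-\rho)/\pi_v$ and $\alpha_{v,\rho}=a_v(j)\bmod D$. Since $f_v$ is nonexpansive, we also have
\[
\abs{a_v(j)-\Delta\hat y_v}\le1+4C\Delta/m=1+8Cd\le D/4 .
\]
So the second rounding returns the integer $(a_v(j)-\alpha_{v,\rho})/D$, which proves \eqref{eq:fetch}. About the remaining numbers $\tilde a_{v,\rho}$ we use only that they lie in $[0,1]$.

\emph{Step 3: evaluating the gates.} Put $y_v=x_v$ for the leaves. We process the gates one at a time, children before parents, and show inductively that \eqref{eq:local} holds. A gate which is not tabulated is evaluated with error at most $1/(dm)$ by Lemma~\ref{lem:basic}.

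For a tabulated gate $v$ we use the periodic functions
\[
\psi_l(t)=\sum_{n\in l+\pi_v\Z}h(ms_vt-n)=\fr\Bigl(1-\pi_v\dist\bigl((ms_vt-l)/\pi_v,\Z\bigr)\Bigr),\qquad0\le l<\pi_v ,
\]
which Lemma~\ref{lem:basic} computes exactly on $[0,1]$. Consider
\[
Y=\sum_\rho\tilde a_{v,\rho}\prod_{i=1}^r\psi_{\rho_i}(y_{u_i})
=\sum_{j\in\Z^r}\tilde a_{v,\,j\bmod\pi_v}\prod_{i=1}^rh(ms_vy_{u_i}-j_i).
\]
If the product belonging to $j$ is nonzero, then $j\in\Gamma_v$ and $\abs{j_i/(ms_v)-y_{u_i}}\le1/m$ for all $i$. By the induction hypothesis and Proposition~\ref{prop:propagation} we have $\abs{y_{u_i}-G_{u_i}(x)}\le C/m$. Hence \eqref{eq:fetch} applies to every such $j$, and
\[
\abs{Y-f_v^m(y_{u_1},\dots,y_{u_r})}\le1/\Delta=1/(2dm).
\]
We compute the $\pi_v^r=\cO(d)$ terms of the first sum in parallel, each with error at most $1/(2dm\pi_v^r)$. We add them and clip to $[0,1]$. The result $y_v$ satisfies \eqref{eq:local}.

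Each of the at most $3d$ gates takes width $\cO(d)$ and depth $\cO(\ln(2dm))$, and $\cO(d)$ numbers are stored at any time. Proposition~\ref{prop:propagation} gives the asserted error bound.
\end{proof}

Iterating this lemma yields the first abstract result.

\begin{prop}\label{prop:abstract1}
Let $G$ be the map of a nonexpansive forest with $d$ leaves and let $M\ge1$. Then $G$ is $M^{-1}$-approximated in $\ell_\infty$ by a DNN $\Phi$ whose outputs on $[0,1]^d$ lie in $[0,1]$ and which satisfies
\[
\cP(\Phi)=\cO\bigl(d^{3/2}M^{c/2}\sqrt{\ln(2d)}+d^3\ln^2(2dM)\bigr).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:abstract1}]
Choose $J\in\N_0$ with $CM\le2^J<2CM$, and compose the DNNs of Lemma~\ref{lem:refine} for $m=1,2,4,\dots,2^J$. The input $\hat y=0$ is admissible for $m=1$, and the output for $m$ is admissible for $2m$. The final error is at most $C2^{-J}\le1/M$. The width is $\cO(d)$, and summing a geometric series shows that the depth is
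\[
\cO\bigl(\sqrt{M^c\ln(2d)/d}+d\ln^2(2dM)\bigr).\qedhere
\]
\end{proof}

For the second abstract result we compose the gates on a heavy path in a balanced order. The intermediate results are then functions of one variable, and Lemma~\ref{lem:rounding} allows us to store them on a coarse grid.

\begin{prop}\label{prop:abstract2}
Assume $c\ge2$. Let $G$ be the map of a nonexpansive forest with $d$ leaves and let $M\ge1$. Then $G$ is $M^{-1}$-approximated in $\ell_\infty$ by a DNN $\Phi$ whose outputs on $[0,1]^d$ lie in $[0,1]$ and which satisfies
\[
\cL(\Phi)=\cO\bigl(\ln^3(2dM)\bigr)\qquad\text{and}\qquad\cP_0(\Phi)=\cO\bigl(dM^c\ln^{2c+3}(2dM)\bigr).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:abstract2}]
Put $J=\lceil\log_2(3d)\rceil$, $m=\lceil J(2J+8)M\rceil$, $\delta=1/m$, and $\eta=\delta/d$.

\emph{Step 1: lists.} A \emph{list} is a vector in $[0,1]^{m+1}$, which we identify with its piecewise linear interpolant on the grid $\{0,\delta,\dots,1\}$. For $\gamma,g\colon[0,1]\to[0,1]$ and $E,\theta\ge0$ we say that $\gamma$ \emph{$(E,\theta)$-tracks} $g$ if
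\[
\abs{\gamma(y)-g(z)}\le\max\{\abs{y-z},E\}+\theta\qquad\text{for all }y,z\in[0,1].
\]
We need two facts. The first follows from the definition, and the second from \eqref{eq:interpolant} and Lemma~\ref{lem:rounding}.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma_i$ $(E,\theta_i)$-tracks $g_i$ for $i=1,2$, then $\gamma_2\circ\gamma_1$ $(E,\theta_1+\theta_2)$-tracks $g_2\circ g_1$.
\item If a list $\gamma$ satisfies $\abs{\gamma(y)-g(z)}\le\max\{\abs{y-z},E+\delta\}+\theta$ for all grid points $y$ and all $z\in[0,1]$, then it $(E+2\delta,\theta)$-tracks $g$.
\end{enumerate}

\emph{Step 2: the computation.} The edges to heavy children split the forest into disjoint paths $v_0,v_1,\dots,v_t$, each starting at a leaf $v_0$. Call $v_t$ the top of the path and $\lfloor\log_2n_{v_t}\rfloor$ its rank. Every root is a top, and every light child of a gate on a path is the top of a path of smaller rank. There are at most $J$ ranks. We treat them in increasing order, and all paths of the same rank in parallel. Every computed value is clipped to $[0,1]$.

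Fix $x$, and assume that the values at all tops of smaller rank are stored with error at most $E$. Consider a path with $t\ge1$, since for $t=0$ the value is known exactly. Let $g_i$ be the function of one variable obtained from $f_{v_i}$ by inserting the exact values of the light children. Then $G_{v_t}(x)=(g_t\circ\dots\circ g_1)(x_{v_0})$.

In a first round we compute one list for each $i$. Its entry at the grid point $y$ is, up to an error $\eta$, the value of $\cI_mf_{v_i}$ at $y$ and the stored values of the light children. At such a point $Z_1=y$ in \eqref{eq:interpolant}. So by (b) this list $(E+2\delta,\eta)$-tracks $g_i$.

In each further round we group the lists into consecutive pairs, possibly leaving the last one unchanged. We replace each pair by the list of the grid values of its composition, computed up to an error $\eta$. By (a) and (b), after $l$ such rounds a list which stands for $i$ consecutive gates $(E+2(l+1)\delta,(2i-1)\eta)$-tracks their composition. Since $t\le3d\le2^J$, a single list remains after at most $J$ rounds.

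In a last round we evaluate this list at $x_{v_0}$ up to an error $\eta$. The error at $v_t$ is then at most
\[
E+2(J+1)\delta+2t\eta\le E+(2J+8)\delta .
\]
After all ranks have been treated, the error is at most $J(2J+8)\delta\le1/M$.

\emph{Step 3: the size.} There are $\cO(J^2)$ rounds, each with $\cO(d)$ operations. Since $c\ge2$, an operation consists of sums with at most $(m+1)^c$ terms altogether. Each term is a constant in $[0,1]$ times a product of at most $c$ factors in $[0,1]$, and each factor is a stored number $y$ or of the form $h(my-j)$. By Lemma~\ref{lem:basic} a term is computed with error at most $\eta(m+1)^{-c}$ by a subnetwork of width $\cO(1)$ and depth $\cO(\ln(2dm))$. This subnetwork reads $\cO(1)$ stored numbers and contributes to one sum. Moreover, only $\cO(dm)$ numbers are stored. Thus each layer has $\cO(dm^c)$ nonzero parameters, and there are $\cO(J^2\ln(2dm))$ layers. It remains to use $m=\cO(M\ln^2(2d))$.
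\end{proof}

\section{DNN approximation of parallelized functions and their compositions}\label{sec:classes}

We now return to the classes $\cF^\nu_{c,p}$. We first reduce them to the setting of Section~\ref{sec:forests} and then show that the resulting bounds cannot be improved substantially.

\subsection{Reduction to nonexpansive forests}

The idea is to measure every intermediate quantity in units of an a priori bound for its oscillation. This turns every $\ell_p$-norm into the $\ell_\infty$-norm. We call a map $[0,1]^r\ni z\mapsto y\in[0,1]^r$ an \emph{elementary chain} if $y_1=z_1$ and $y_j=f_j(y_{j-1},z_j)$ for $j\ge2$, with elementary functions $f_j$.

\begin{lemma}\label{lem:reduction}
Let $F\colon[a,b]^d\to\R^n$ belong to $\cF^\nu_{c,p}(d,R,\Lambda)$. Then there are $\beta\in\R^n$, $w\in(0,\infty)^n$ with $\norm w_p\le d^{1/p}\Lambda R$, and $G\colon[0,1]^d\to[0,1]^n$ such that
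\begin{equation}\label{eq:reduction}
F_j(x)=\beta_j+w_j\,G_j\Bigl(\frac{x_1-a}R,\dots,\frac{x_d-a}R\Bigr),\qquad j\in[n],\ x\in[a,b]^d .
\end{equation}
Here $G$ is a composition of at most $2\nu+1$ maps of at most $d$ variables, each of which is the map of a nonexpansive forest or an elementary chain. If $\nu=0$, then $G$ is the map of a nonexpansive forest.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
We break the evaluation of $g_k\circ\dots\circ g_1$ into scalar steps. A block of at most $c$ variables is one step. Larger blocks and cumulative functions are evaluated from left to right by maxima or products of two numbers. By a \emph{node} we mean an input coordinate or the result of a step.

\emph{Step 1: intervals.} Put $I_v=[a,b]$ for the input coordinates. If $v$ is computed by a function $f$ from $u_1,\dots,u_r$, put $I_v=f(I_{u_1}\times\dots\times I_{u_r})$. These are compact intervals. To see that they are well defined, assume that the intervals of the arguments of $g_i$ span a box in $Q_i$. Every output coordinate of $g_i$ uses each argument at most once, so its interval is its exact range over this box. For $i<k$ these ranges span a box in $Q_{i+1}$, because $g_i(Q_i)\subseteq Q_{i+1}$.

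\emph{Step 2: weights.} We give every node a weight $w_v>0$, starting with $w_v=R$ for the input coordinates. Let $[a_i,b_i]$ be the edge of $Q_i$ and let $A=\max\{\abs{a_i},\abs{b_i}\}$. Consider a block of $g_i$, or all of $g_i$ in the cumulative case, and let $\omega=(\omega_1,\dots,\omega_r)$ be the weights of its arguments. The result of a block of at most $c$ variables gets the weight $L_i\norm\omega_p$. In a left-to-right evaluation, the $j$-th partial maximum and the $j$-th partial product get the weights
\[
\max\{\omega_1,\dots,\omega_j\}\qquad\text{and}\qquad A^{j-1}(\omega_1+\dots+\omega_j),
\]
respectively. Then every step satisfies
\begin{equation}\label{eq:weights}
\abs{f(z)-f(z')}\le w_v\max_j\frac{\abs{z_j-z_j'}}{w_{u_j}}\qquad\text{for all }z,z'\in\textstyle\prod_jI_{u_j}.
\end{equation}
For products this follows from $\abs{z_1z_2-z_1'z_2'}\le\abs{z_2}\abs{z_1-z_1'}+\abs{z_1'}\abs{z_2-z_2'}$, since the $(j-1)$-th partial product has modulus at most $A^{j-1}$. The other cases are immediate. By \eqref{eq:weights} and induction, $I_v$ has length at most $w_v$.

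We claim that the weights of the outputs of the block, or of the cumulative function, have $\ell_p$-norm at most $L_i\norm\omega_p$. For blocks of at most $c$ variables this is the definition. For maxima, comparing the points $(a_i,a_i,\dots,a_i)$ and $(b_i,a_i,\dots,a_i)$ gives $L_i\ge1$, and even $L_i\ge r^{1/p}$ in the cumulative case, which suffices. For products choose $t\in\{a_i,b_i\}$ with $\abs t=A$. One of the vectors $\pm\omega$ points from the corner $(t,\dots,t)$ into the cube. The derivative of the $j$-th partial product in this direction has modulus $A^{j-1}(\omega_1+\dots+\omega_j)$. So the claim follows from the Lipschitz property of $g_i$.

Consequently $g_i$ multiplies the $\ell_p$-norm of the weight vector by at most $L_i$. The weights $w$ of the outputs of $F$ thus satisfy $\norm w_p\le d^{1/p}\Lambda R$.

\emph{Step 3: normalization.} Let $\beta_v=\min I_v$ and $\chi_v(t)=\min\{\beta_v+w_vt,\max I_v\}$. For every step define
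\[
f_v(z)=w_v^{-1}\bigl(f(\chi_{u_1}(z_1),\dots,\chi_{u_r}(z_r))-\beta_v\bigr),\qquad z\in[0,1]^r .
\]
This function has values in $[0,1]$, and it is nonexpansive by \eqref{eq:weights}. If $f$ is a maximum or product of two numbers, then $f_v$ is elementary: take $t_j(z)=\min\{w_{u_j}z/\abs{I_{u_j}},1\}$, or $t_j=0$ if $I_{u_j}$ is a point. If a node $v$ has the value $\zeta$ in the evaluation of $F$, then the functions $f_v$ produce the value $(\zeta-\beta_v)/w_v$ there. This gives \eqref{eq:reduction}.

The at most $\nu$ exceptional factors become elementary chains. In each of the at most $\nu+1$ runs of $c$-parallel factors no node is used twice, so the steps form a forest. Composing consecutive unary steps makes it a nonexpansive forest. No $g_i$ increases the dimension, so all these maps have at most $d$ variables.
\end{proof}

\subsection{Lower bounds for parallelized Lipschitz functions}

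We use Warren's bound in the form of \cite[Lemma 17]{BHLM}. It states that if $P_1,\dots,P_s$ are real polynomials of degree at most $D\ge1$ in $N\le s$ variables, then $(\one{P_i>0})_{i\in[s]}$ takes at most $2(2esD/N)^N$ values. For $s<N$ there are at most $2^N$ values. So in all cases their number is at most
\begin{equation}\label{eq:warren}
(11sD)^N .
\end{equation}

\begin{prop}\label{prop:lower}
The assertion of Theorem~\ref{theo:lower} holds for $R=\Lambda=1$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $n=\lfloor d/c\rfloor$, $a=8\varepsilon n^{-1/p}$, $m=\lfloor1/(4a)\rfloor$, and $T=m^c$. Then $n\ge d/(2c)$, $a\le\frac18$, and $M/(128c)\le m\le M$. Divide $[0,1]^c$ into $T$ equal cubes and let $X$ be the set of their centers. For $\sigma\in\{-1,1\}^{[n]\times X}$ and $i\in[n]$ define
\[
f_{\sigma,i}(x)=\frac{x_1}2+\sum_{z\in X}\sigma_{i,z}\,\fr\Bigl(a-\frac{\norm{x-z}_\infty}2\Bigr),\qquad x\in[0,1]^c .
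\]
Each summand vanishes outside the interior of its cube. Hence $f_{\sigma,i}$ is $1$-Lipschitz with respect to $\norm\cdot_\infty$, and thus with respect to $\norm\cdot_p$. Let $F^\sigma$ be the parallelization of $f_{\sigma,1},\dots,f_{\sigma,n}$ and of $d-cn$ zero functions of one variable. For every $\sigma$ let $\Phi_\sigma$ be any DNN which $\varepsilon$-approximates $F^\sigma$ in $\ell_p$. It suffices to prove the bounds in \eqref{eq:lower} for $\max_\sigma\cP(\Phi_\sigma)$ and $\max_\sigma\cL(\Phi_\sigma)\cP_0(\Phi_\sigma)$. We discard all outputs except the first $n$.

\emph{Step 1: all layers have at least $n$ neurons.} Let the first variables of the $n$ blocks range over the boundary of $[0,1]^n$, and put all other variables equal to zero. Suppose that a layer of $\Phi_\sigma$ has fewer than $n$ neurons. By the Borsuk--Ulam theorem there are two boundary points, symmetric about the center, at which this layer takes the same value, and hence so does the output. These points differ by $1$ in some coordinate $i$. So the values of $f_{\sigma,i}$ differ by at least $\frac12-2a\ge\frac14>2\varepsilon$, a contradiction.

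\emph{Step 2: there are many sign patterns.} For $z\in X$ let $x^z=(z,\dots,z,0,\dots,0)\in[0,1]^d$. The \emph{pattern} of a DNN $\Phi$ has the entry $1$ at $(i,z)$ if $\cR(\Phi)_i(x^z)>z_1/2$, and the entry $-1$ otherwise. Wherever the pattern of $\Phi_\sigma$ differs from $\sigma$, the error in that output coordinate is at least $a$. Since $a(n/4)^{1/p}>\varepsilon$, this happens for at most $n/4$ indices $i$ for each $z$. By Hoeffding's inequality a Hamming ball of radius $nT/4$ has at most $2^{nT}e^{-nT/8}$ elements. So the $\Phi_\sigma$ have at least $e^{nT/8}$ different patterns.

\emph{Step 3: the bound for $\cP$.} Let $N=\max_\sigma\cP(\Phi_\sigma)$. By Step~1 we have $N\ge n^2$, and each $\Phi_\sigma$ has depth $L\le N/n^2$ and at most $N/n$ neurons outside the input layer. At most $2^N$ tuples $(\ell_1,\dots,\ell_L)$ occur. Fix one of them and regard the weights and biases as variables. We count patterns in two ways.

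As in \cite{BHLM}, we partition the parameter space layer by layer. Once it is fixed which neurons of the earlier layers are active at the points $x^z$, the affine outputs of the next layer at these points are at most $TN$ polynomials of degree at most $N$. In the last layer we subtract $z_1/2$. Applying \eqref{eq:warren} $L$ times and using Step~2, we obtain
\[
e^{nT/8}\le2^N(11TN^2)^{N^2/n^2}\le(22TN^2)^{N^2/n^2}.
\]
Either $N^2\ge n^3T$, or $\ln(22TN^2)=\cO(\ln(2dM))$. In both cases $N^2\gtrsim n^3T/\ln(2dM)$.

As in \cite{GoldbergJerrum}, we can instead list the polynomials for all points $x^z$, all neurons, and all sets of active neurons at once. There are at most $TN2^{N/n}$ of them, and their signs determine the pattern. Hence
\[
nT/8\le N\bigl(\ln(22TN^2)+N/n\bigr).
\]
If $N\le n\sqrt T$, then $N\ge n^2$ gives $n\le\sqrt T$ and $N\le T$, so the right-hand side is $\cO(N\sqrt T)$. Thus $N\gtrsim n\sqrt T$ in any case. The two estimates together give the first bound in \eqref{eq:lower}.

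\emph{Step 4: the bound for $\cP_0$.} Now let $N=\max_\sigma\cL(\Phi_\sigma)\cP_0(\Phi_\sigma)$. We may assume $N\le nT$. A hidden neuron whose bias and incoming weights all vanish has output zero. By deleting or adding such neurons we may assume that every hidden layer has exactly $N$ neurons.

There are at most $N^2$ choices for the depth $L$ and the number $S\ge1$ of nonzero parameters, and we have $LS\le N$. For each choice there are at most $(N(N+d+1)^2)^S$ ways to place the nonzero parameters. For each placement the layer-by-layer count, now in $S$ variables, gives at most $(11T(N+d)N)^{SL}$ patterns. Step~2 therefore implies $nT/8=\cO(N\ln(2dM))$, which is the second bound in \eqref{eq:lower}.
\end{proof}

\subsection{Proof of the main results}

We first combine Lemma~\ref{lem:reduction} with the two abstract approximation results.

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
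Let $G$, $w$, $\beta$ be as in Lemma~\ref{lem:reduction} and put $M'=(2\nu+1)M$. We approximate every factor of $G$ with $\ell_\infty$-error at most $1/M'$ by a DNN with outputs in $[0,1]$. For forests we use Proposition~\ref{prop:abstract1}. For an elementary chain we evaluate its functions one after another with error at most $1/(dM')$. By Lemma~\ref{lem:basic} this needs width $\cO(d)$ and depth $\cO(d\ln(2dM'))$.

We concatenate these DNNs. At the interfaces $\fr$ acts as the identity, so the realizations are composed and the numbers of parameters add. All factors of $G$ are nonexpansive, so the result approximates $G$ with $\ell_\infty$-error at most $(2\nu+1)/M'=1/M$. Two more layers, with $\cO(d^2)$ parameters, realize the affine maps in \eqref{eq:reduction}. The resulting DNN $\Phi$ approximates $F$ with $\ell_p$-error at most $\norm w_p/M\le\varepsilon$, and
\[
\cP(\Phi)=\cO\Bigl((\nu+1)\bigl(d^{3/2}(M')^{c/2}\sqrt{\ln(2d)}+d^3\ln^2(2dM')\bigr)\Bigr).
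\]
Since $\ln^2(2dM')=\cO((\nu+1)\ln^2(2dM))$, this implies \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:depth}]
For $\nu=0$ the function $G$ in Lemma~\ref{lem:reduction} is the map of a single forest, so Proposition~\ref{prop:abstract2} applies to it. The affine maps in \eqref{eq:reduction} add two layers and $\cO(d)$ nonzero parameters. The $\ell_p$-error is again at most $\norm w_p/M\le\varepsilon$.
\end{proof}

It remains to deduce the optimality statements.

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Apply Proposition~\ref{prop:lower} with accuracy $\varepsilon/(\Lambda R)$, and replace the resulting functions $F_i$ by $x\mapsto\Lambda R\,F_i(x/R)$. Rescaling the input and the output of a DNN changes none of $\cP$, $\cP_0$, and $\cL$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponents}]
We apply Theorem~\ref{theo:upper} in dimension $\fd\le cd^c$, where $M\le2c^2d^{2c}/\varepsilon$. The first term in \eqref{eq:upper} has the asserted order. The second one is
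\[
\cO\bigl(d^{3c}\ln^2(2d/\varepsilon)\bigr)=\cO\bigl(d^{3c+1}\varepsilon^{-1}\bigr),
\]
and for $c\ge2$ we have $3c+1\le c^2+3c/2$ and $1\le c/2$.

For the converse let $(\varepsilon_d)$ be a sequence in $(0,1]$. For all large $d$ we apply Theorem~\ref{theo:lower} in dimension $cd^c$ with $p=1$, $R=2cd^c$, and $\Lambda=1$, and move the center of the cube to the origin. This gives a family $(F_d)$ of compositions of length one which satisfies the assumptions of \cite[Theorem 1.1]{Riekert}, and every DNN $\Phi$ which $\varepsilon_d$-approximates $F_d$ in $\ell_1$ satisfies
\[
\cP(\Phi)\gtrsim d^{\,c^2+3c/2}\,\varepsilon_d^{-c/2}\big/\sqrt{\ln(2d/\varepsilon_d)} .
\]
The choice $\varepsilon_d=1$ yields $\alpha\ge c^2+3c/2$, and the choice $\varepsilon_d=e^{-d}$ yields $\beta\ge c/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BNS}
M.~Bachmayr, A.~Nouy, and R.~Schneider, \emph{Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions}, arXiv:2112.01474.

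\bibitem{BHLM}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res. 20 (2019), no.~63, 1--17.

\bibitem{BMM}
P.~L. Bartlett, V.~Maiorov, and R.~Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. 10 (1998), 2159--2173.

\bibitem{BCGJK}
P.~Beneventano, P.~Cheridito, R.~Graeber, A.~Jentzen, and B.~Kuckuck, \emph{Deep neural network approximation theory for high-dimensional functions}, arXiv:2112.14523.

\bibitem{Brent}
R.~P. Brent, \emph{The parallel evaluation of general arithmetic expressions}, J. ACM 21 (1974), 201--206.

\bibitem{CJR}
P.~Cheridito, A.~Jentzen, and F.~Rossmannek, \emph{Efficient approximation of high-dimensional functions with neural networks}, arXiv:1912.04310.

\bibitem{Dahmen}
W.~Dahmen, \emph{Compositional sparsity, approximation classes, and parametric transport equations}, arXiv:2207.06128.

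\bibitem{DHM}
R.~A. DeVore, R.~Howard, and C.~Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math. 63 (1989), 469--478.

\bibitem{GoldbergJerrum}
P.~W. Goldberg and M.~R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn. 18 (1995), 131--148.

\bibitem{KangGong}
W.~Kang and Q.~Gong, \emph{Neural network approximations of compositional functions with applications to dynamical systems}, arXiv:2012.01698.

\bibitem{KohlerLanger}
M.~Kohler and S.~Langer, \emph{On the rate of convergence of fully connected deep neural network regression estimates}, Ann. Statist. 49 (2021), 2231--2249.

\bibitem{MhaskarPoggio}
H.~Mhaskar and T.~Poggio, \emph{Deep vs. shallow networks: an approximation theory perspective}, arXiv:1608.03287.

\bibitem{MillerReif}
G.~L. Miller and J.~H. Reif, \emph{Parallel tree contraction and its application}, Proc. 26th IEEE Symposium on Foundations of Computer Science (1985), 478--489.

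\bibitem{Nagler}
T.~Nagler, \emph{Optimal approximation of smooth functions by ReLU neural networks}, arXiv:2610.22693.

\bibitem{NaglerLanger}
T.~Nagler and S.~Langer, \emph{Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension}, arXiv:2602.03539.

\bibitem{Riekert}
A.~Riekert, \emph{Deep neural network approximation of composite functions without the curse of dimensionality}, arXiv:2304.05790.

\bibitem{SSM}
A.~Shafiei, R.~Shorten, and J.~Marecek, \emph{Shaping of invariant measures of iterated function systems}, arXiv:2610.34172.

\bibitem{SYZ}
Z.~Shen, H.~Yang, and S.~Zhang, \emph{Optimal approximation rate of ReLU networks in terms of width and depth}, arXiv:2103.00502.

\bibitem{Siegel}
J.~W. Siegel, \emph{Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces}, arXiv:2211.14400.

\bibitem{SleatorTarjan}
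D.~D. Sleator and R.~E. Tarjan, \emph{A data structure for dynamic trees}, J. Comput. System Sci. 26 (1983), 362--391.

\bibitem{WynerZiv}
A.~D. Wyner and J.~Ziv, \emph{The rate-distortion function for source coding with side information at the decoder}, IEEE Trans. Inform. Theory 22 (1976), 1--10.

\bibitem{YangFan}
Y.~Yang and J.~Fan, \emph{Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks}, arXiv:2605.31152.

\bibitem{Yarotsky2017}
D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017), 103--114.

\bibitem{Yarotsky2018}
D.~Yarotsky, \emph{Optimal approximation of continuous functions by very deep ReLU networks}, arXiv:1802.03620.

\end{thebibliography}

\end{document}
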